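\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tikz,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ESO}{\mathrm{ESO}}
\newcommand{\EH}{\mathrm{EH}}
\newcommand{\eH}{\mathrm{H}}
\newcommand{\cpind}{\perp\!\!\!\perp_{\mathrm{c}}}
\newcommand{\tu}[1]{\mathbf{#1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sem}[1]{[\![#1]\!]_{\A}}

\title{Logics with entropy atoms and the definability of information measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Entropy atoms and the definability of information measures}
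\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study which information measures can be defined from Shannon entropy in probabilistic team semantics, when the Boolean negation is applied only to entropy atoms and to entropy-free formulas. Such definitions amount to polynomial inequalities and entropy equations over auxiliary finite distributions. We prove that a function built from semialgebraic functions, $\exp$ and $\log$ has such a definition, locally on a dense open set and with real constants allowed, if and only if it is, in the same local sense, a composition of semialgebraic functions and the binary entropy function. The logarithm, relative entropy, the R\'enyi entropies of positive order other than $1$, and the capacity of the Z-channel are not definable, even with auxiliary alphabets of unbounded finite size. The proofs rest on a transcendence theorem for the field of definable germs. We also characterise, locally, the functions whose conditional averages need only a bounded number of entropy atoms. Finally, we show that the number of entropy atoms yields a strict hierarchy, and that functions definable without negation on a fixed structure are H\"older continuous.
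\end{abstract}

\section{Introduction}

In probabilistic team semantics \cite{DHKMV18} a formula describes a set of finite probability distributions, and its existential quantifiers introduce auxiliary random variables. The logics based on probabilistic independence are by now well understood. Probabilistic independence logic $\FO(\cpind)$ corresponds to a fragment of existential second-order logic over the reals \cite{HKBV20}, and the complexity of its model checking problem is known \cite{BDLZ24}. With the Boolean negation $\sim$ it becomes full second-order logic $\SO_\R(+,\times)$, as shown by Hannula, Hirvonen, Kontinen, Mahmood, Meier and Virtema \cite{HHKMMV23}.

The same authors introduced \emph{entropy atoms} $\eH(\tu x)=\eH(\tu y)$ and placed the resulting \emph{entropy logic} between two bounds:
\[
\FO(\cpind)\leq\FO(\eH)\leq\ESO_\R(+,\times,\log).
\]
They proposed to study atoms based on other notions of entropy, and the connections to information theory. A basic question behind both proposals is which information measures the entropy atom already defines. In information-theoretic terms, this asks which quantities are characterised by constraints on the probabilities and entropies of auxiliary random variables.

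One might expect the answer to be everything that can be written with logarithms. Entropy constraints are usually treated as part of the real exponential field $\R_{\exp}$ (see, e.g., \cite{AKNS20}). The binary entropy function $h$ has the derivative $\log\frac{1-t}{t}$, so $h$ and $\exp$ are first-order interdefinable. Moreover, by Wilkie's theorem \cite{Wilkie96}, existential formulas suffice in $\R_{\exp}$.

In this paper we show that this expectation is false, and we determine what holds instead. We work with a logic $\EH$ that contains both $\FO(\eH)$ and $\FO(\cpind,\sim)$ and also allows negated entropy atoms. In the first three results below, real constants are allowed and the descriptions are local, on a dense open set.
\begin{enumerate}
\item A function built from semialgebraic functions, $\exp$ and $\log$ is definable if and only if it is built from semialgebraic functions and $h$ (Theorem~\ref{thm:main}). For such functions, auxiliary variables and implicit definitions add nothing to explicit composition.
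\item A function $b+\sum_i c_i\log u_i$ with semialgebraic $b,c_i,u_i$ is an attained minimum or maximum under entropy constraints if and only if $\sum_i c_i\,du_i/u_i=0$. In that case it is an affine combination of entropies with semialgebraic coefficients (Theorem~\ref{thm:var}).
\item For an arbitrary function $g$, the sums $g(\tu x^1)+\dots+g(\tu x^n)$ are definable with a number of entropy atoms independent of $n$ only if $g$ is such an affine combination. For these combinations one atom suffices (Theorem~\ref{thm:sums}).
\item The number of entropy atoms gives a strict hierarchy (Theorem~\ref{thm:hier}). On a fixed structure, entropy constraints satisfy a {\L}ojasiewicz inequality (Theorem~\ref{thm:loj}).
\end{enumerate}
The first two results remain true for countable disjunctions, so they need no bound on the number of auxiliary variables or on their finite alphabets. They therefore apply to the entropy region $\Gamma_n^*$. A recent preprint \cite{Universal26} obtains every nonempty convex co-c.e.\ closed subset of a cube, up to scaling, as a projection of a section of the \emph{closure} of some $\Gamma^*_n$. We show that for $\Gamma_n^*$ itself this fails already for the region under the graph of $\log(1+x)$.

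The source of these phenomena is the fact that $u\mapsto u\log u$ obeys the Leibniz rule and is additive up to an entropy. The resulting link between the functional equation of entropy and K\"ahler differentials goes back to Cathelineau \cite{Cath88}; see also Elbaz-Vincent, Gangl and Kontsevich \cite{EG02}. That work concerns linear identities between entropies. Our main technical result (Theorem~\ref{thm:trans}) implies that $u\mapsto u\log u$ is still the \emph{universal} derivation when it is taken modulo all implicitly definable functions.

Ax's theorem \cite{Ax71} has been used for undefinability results by Bianconi \cite{Bianconi97} and by Jones, Kirby and Servi \cite{JKS16}. Their arguments pass to a nonsingular system of equations by differentiating the given ones. We cannot do this, because differentiating an entropy produces the logarithm that we wish to exclude. Instead we show that, at the relevant points, entropy equations are nonsingular already (Lemma~\ref{lem:smooth}).

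Figure~\ref{fig:logics} displays the logics involved, and Table~\ref{tab:measures} lists some consequences for particular measures.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node (ind) at (0,0) {$\FO(\cpind)$};
\node (H) at (4,-0.9) {$\FO(\eH)$};
\node (E0) at (2.3,0.9) {$\FO(\cpind,\sim)=\EH_0$};
\node (E1) at (5,0.9) {$\EH_1$};
\node (E2) at (6.4,0.9) {$\cdots$};
\node (E) at (7.7,0) {$\EH$};
\node (N) at (10.3,0) {$\FO(\eH,\sim)$};
\node at (5,1.4) {\scriptsize Thm.~\ref{thm:hier}};
\draw[->] (ind) -- (H);
\draw[->] (ind) -- (E0);
\draw[->] (E0) -- (E1);
\draw[->] (E1) -- (E2);
\draw[->] (E2) -- (E);
\draw[->] (H) -- node[below,sloped] {\scriptsize Cor.~\ref{cor:holder}} (E);
\draw[->] (E) -- node[above] {\scriptsize Cor.~\ref{cor:logic}} (N);
\end{tikzpicture}
\caption{Expressivity of open formulas. Every arrow is a strict inclusion.}\label{fig:logics}
\end{figure}

\begin{table}[t]
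\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccc}\toprule
Function & Graph & Min-formula & Max-formula\\\midrule
entropy, mutual information & yes & yes & yes\\
$\log t$, relative entropy & no & no & no\\
capacity of the Z-channel & no & no & yes\\
$2^t$, and $t^\alpha$ for irrational $\alpha$ & no & -- & --\\
R\'enyi entropy of order $\alpha>0$, $\alpha\neq1$ & no & -- & --\\\bottomrule
\end{tabular}
\medskip
\caption{Definability by entropy constraints over finite alphabets (Section~\ref{sec:measures}). A dash marks a case that we do not treat.}\label{tab:measures}
\end{table}

\section{Preliminaries}

We write $\log$ for the binary and $\ln$ for the natural logarithm, and $\eH(p)$ for the entropy of a finite probability vector $p$. Let $h(t)=\eH(t,1-t)$ for $0<t<1$, and $h(t)=0$ otherwise. Semialgebraic sets and functions may have arbitrary real coefficients. They are \emph{over} a field $C$ if the coefficients lie in $C$, and \emph{parameter-free} if they are over $\Q$.

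\subsection{Probabilistic team semantics}

Structures $\A$ are finite and have two distinct constants $0$ and $1$. A structure is \emph{named} if every element is the value of a constant. A \emph{team} $\X$ is a probability distribution on the assignments of elements of $\A$ to finitely many variables. We use the semantics of \cite{HHKMMV23}:
\begin{itemize}
\item A literal holds in $\X$ if it holds on the support of $\X$.
\item The connectives $\wedge$ and $\sim$ are classical conjunction and negation.
\item $\phi\vee\psi$ holds in the convex combinations of a team satisfying $\phi$ and a team satisfying $\psi$.
\item $\exists x\phi$ holds if $\phi$ holds after $x$ is drawn from some distribution depending on the assignment, and $\forall x\phi$ holds if $\phi$ holds after $x$ is drawn uniformly.
\item An independence atom states a conditional independence. The entropy atom $\eH(\tu x)=\eH(\tu y)$ states that two marginals have the same entropy.
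\end{itemize}
The teams over the free variables of $\phi$ that satisfy $\phi$ form a subset $\sem\phi$ of a simplex.

From \cite{HHKMMV23} we use $\FO(\cpind)\leq\FO(\eH)$ and $\FO(\cpind,\sim)\equiv\SO_\R(+,\times)$. By the latter, $\FO(\cpind,\sim)$ defines on a named structure exactly the parameter-free semialgebraic sets of teams. By \cite{HKBV20}, $\FO(\cpind)$ is equivalent to existential second-order logic with $[0,1]$-valued functions, $+$, $\times$, $0$, $1$ and unnegated $\leq$. Hence it defines, on a named structure, every \emph{compact} parameter-free semialgebraic set of teams. Indeed, such a set is a finite union of solution sets of weak polynomial inequalities with algebraic coefficients \cite[Thm.~2.7.2]{BCR98}, and an algebraic number is the only root of an integer polynomial in some closed rational interval.

\begin{definition}
The logic $\EH$ consists of the formulas with independence and entropy atoms in which $\sim$ is applied only to entropy atoms and to formulas without entropy atoms. Its fragment $\EH_k$ allows at most $k$ occurrences of entropy atoms.
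\end{definition}

\subsection{Exponential fields and differentials}

The field $\R_{\exp}$ is o-minimal \cite{Wilkie96}. We use three standard consequences \cite{vdD98}. A definable set with empty interior is nowhere dense. A definable function is $C^1$ outside such a set. A definable relation has a definable choice function over the same parameters.

For fields $C\subseteq K$ of characteristic $0$, let $\td(K/C)$ be the transcendence degree and $\Omega_{K/C}$ the space of K\"ahler differentials. Elements of $K$ are algebraically independent over $C$ if and only if their differentials are linearly independent. In particular $L\otimes_K\Omega_{K/C}$ embeds into $\Omega_{L/C}$ when $K\subseteq L$.

\begin{proposition}[{Ax \cite[Thm.~3]{Ax71}}]\label{prop:ax}
Let $\Delta$ be a set of derivations of a field $L$ of characteristic $0$, with common kernel $C$. Let $\ell_1,\dots,\ell_s\in L$ be $\Q$-linearly independent modulo $C$, and let $v_j\in L^\times$ satisfy $Dv_j=v_jD\ell_j$ for all $D\in\Delta$. Then
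\[
\td(C(\ell_1,\dots,\ell_s,v_1,\dots,v_s)/C)\geq s+\operatorname{rank}(D\ell_j)_{D\in\Delta,\,j\leq s}.
\]
\end{proposition}

\begin{proposition}[{Ax \cite{Ax71}, Rosenlicht \cite[Prop.~4]{Ros76}}]\label{prop:ros}
Let $K\subseteq L$ be fields of characteristic $0$, let $c_1,\dots,c_s\in K$ be $\Q$-linearly independent, and let $w_j\in L^\times$. If $\sum_jc_j\,dw_j/w_j=0$ in $\Omega_{L/K}$, then every $w_j$ is algebraic over $K$.
\end{proposition}

\section{Entropic sets}

In this section we describe the sets that $\EH$ defines on a fixed structure.

\begin{definition}
A set $S\subseteq\R^n$ is \emph{$k$-entropic} if it is the projection to $\tu x$ of a set
\begin{equation}\label{eq:Z}
Z=\{(\tu x,p_1,q_1,\dots,p_k,q_k)\in W\mid \eH(p_l)=\eH(q_l)\text{ for }l=1,\dots,k\},
\end{equation}
where $W$ is semialgebraic and the $p_l,q_l$ are probability vectors on $W$. The set $S$ is over $C$ if $W$ is. A set is \emph{entropic} if it is $k$-entropic for some $k$, and \emph{$\sigma$-entropic} if it is a countable union of entropic sets.
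\end{definition}

The $k$-entropic sets are closed under semialgebraic images and preimages. They are also closed under finite unions, because probability vectors can be padded with zeros. Under intersections and products the values of $k$ add up.

For $0\leq w\leq1$ we have
\begin{equation}\label{eq:gadget}
\eH(w/2,w/2,1-w)-\eH(w,1-w)=w.
\end{equation}
Entropy is additive on products of distributions. So, for $|c|\leq J$, we can turn $\eH(p)-\eH(q)=c$ into an equation between two entropies by multiplying $p$ and $q$ with the $J$-th powers of the two distributions in \eqref{eq:gadget}, where $w=|c|/J$. Thus the relation $\eH(p)-\eH(q)=c$ is $1$-entropic, and so is the graph of $h$. Conversely, the chain rule expresses $\eH$ through $h$. The entropic sets are therefore exactly the sets that are existentially definable, with parameters, in $(\R,+,\times,<,h)$.

\begin{proposition}\label{prop:logic}
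If $\phi\in\EH_k$, then $\sem\phi$ is $k$-entropic. Conversely, on a named structure every parameter-free $k$-entropic set of teams is defined by a formula of $\EH_k$, and it is a countable union of sets defined by formulas of $\FO(\eH)$.
\end{proposition}
\begin{proof}
Entropy-free formulas define semialgebraic sets. An entropy atom or its negation says that $\eH(p)-\eH(q)=c$ with $c=0$ or with some $c\neq0$. The clauses for $\wedge,\vee,\exists,\forall$ refer once to each immediate subformula and are otherwise semialgebraic. The first claim follows by induction.

Conversely, let $\psi\in\FO(\cpind,\sim)$ say that the marginals of the free variables and of fresh tuples $\tu y_1,\tu z_1,\dots,\tu y_k,\tu z_k$ form a point of $W$. Take
\[
\exists\tu y_1\tu z_1\dots\tu y_k\tu z_k\Bigl(\psi\wedge\bigwedge_l\eH(\tu y_l)=\eH(\tu z_l)\Bigr).
\]
If $W$ is compact, then $\psi$ can be chosen in $\FO(\cpind)$, hence in $\FO(\eH)$. By cell decomposition, $W$ is a countable union of compact parameter-free semialgebraic sets.\qed
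\end{proof}

\begin{definition}
A function $\R^n\to\R$ is \emph{elementary} if it is a composition of semialgebraic functions, $\exp$ and $\ln$, where $\ln t=0$ for $t\leq0$. It is a \emph{Shannon function} if it is a composition of semialgebraic functions and $h$. It is an \emph{affine Shannon function} if it has the form $b+\sum_jc_jh(t_j)$ with semialgebraic functions $b,c_j,t_j$.
\end{definition}

\begin{lemma}\label{lem:shannon}
The graph of a Shannon function is entropic. The graph of an affine Shannon function is $1$-entropic.
\end{lemma}
\begin{proof}
The first claim follows from the closure properties. For the second we may assume $0\leq t_j\leq1$. Let $B=1+\sum_j|c_j|$, and consider the distribution with weights $1/B$ and $|c_j|/B$. Obtain $p$ from it by splitting each outcome $j$ with $c_j>0$ in the proportion $t_j:1-t_j$. Obtain $q$ by splitting the outcomes with $c_j<0$ instead. Then $y=b+\sum_jc_jh(t_j)$ if and only if $\eH(p)-\eH(q)=(y-b)/B$.\qed
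\end{proof}

\section{A transcendence theorem for entropic functions}\label{sec:trans}

Fix a countable elementary substructure $C$ of $\R_{\exp}$. In each application we choose $C$ to contain the countably many real constants involved. Call $\tu a\in\R^n$ \emph{generic} if it lies in no set with empty interior that is definable in $\R_{\exp}$ over $C$. Generic points are dense, by Baire's theorem. A $C$-definable property that holds at a generic point holds in a neighbourhood of it.

Fix a generic $\tu a$, and let $\cF$ be the ring of germs at $\tu a$ of $C$-definable functions. A germ that vanishes at $\tu a$ is zero. So $\cF$ is a field, and evaluation at $\tu a$ embeds it into $\R$. This field is real closed and is closed under $\exp$, $\ln$ and the partial derivatives $\partial_1,\dots,\partial_n$. Its constants are the elements of $C$, since $C$-definable functions take values in $C$ at rational points. We write $\tu x=(x_1,\dots,x_n)$ for the coordinate germs.

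A tuple $\tu f$ from $\cF$ is \emph{$k$-entropic} if some $k$-entropic set over $C$ contains $(\tu a,\tu f(\tu a))$ and is contained in the graph of a representative of $\tu f$. Let
\[
\cN\subseteq\cS\subseteq\cE\subseteq\cF
\]
consist of the germs of semialgebraic functions over $C$, the germs of Shannon functions over $C$, and the germs that are $k$-entropic for some $k$, respectively. All three are closed under semialgebraic functions over $C$, so they are real closed fields. The fields $\cS$ and $\cE$ are also closed under $h$. Every finite tuple from $\cE$ is $k$-entropic for some $k$. The set $\ln\cE_{>0}$ is a $\Q$-vector space containing $C$.

\begin{theorem}\label{thm:trans}
Let $u_1,\dots,u_m\in\cE_{>0}$ be algebraically independent over $C$. Let $w_1,\dots,w_{m'}\in\cF$ be $\Q$-linearly independent modulo $\ln\cE_{>0}$. Then
\[
\td\bigl(\cE(\ln\tu u,\tu w,e^{\tu w})/\cE\bigr)\geq m+m'.
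\]
In particular, $\ln u_1,\dots,\ln u_m$ are algebraically independent over $\cE$.
\end{theorem}

We prove the theorem after three lemmas. In this section $d$ denotes the K\"ahler differential, so $d\ln v$ and $dv/v$ are in general different. Consider the $\cF$-vector space $\Lambda=\cF\otimes_\Q(\cF/C)$ and the $\cF$-linear maps $\rho,\omega\colon\Lambda\to\Omega_{\cF/C}$ given by
\[
\rho(c\otimes\ln v)=c\,\frac{dv}{v},\qquad
\omega(c\otimes\ln v)=c\Bigl(\frac{dv}{v}-d\ln v\Bigr).
\]
Each $\partial_i$, viewed as a linear form on $\Omega_{\cF/C}$, vanishes on the image of $\omega$. The first lemma is a step in Ax's proof (see Kirby \cite[Fact~6.4]{Kirby10}). For completeness we recover it from Proposition~\ref{prop:ax}.

\begin{lemma}\label{lem:inj}
The map $\omega$ is injective.
\end{lemma}
\begin{proof}
Let $\ell_j=\ln v_j$, $j\leq s$, be $\Q$-linearly independent modulo $C$, and let $L$ be generated over $C$ by the $\ell_j$ and $v_j$. We must show that the forms $\omega_j=dv_j/v_j-d\ell_j\in\Omega_{L/C}$ are linearly independent. Let $s'$ be their rank. The space $\Delta$ of $C$-derivations of $L$ that annihilate them has dimension $\td(L/C)-s'$.

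If $\Delta$ annihilates $g\in L$, then $dg$ is in the span of the $\omega_j$. Then all $\partial_ig$ vanish, so $g\in C$. A member of $\Delta$ is determined by its values on the $\ell_j$, so the matrix $(D\ell_j)$ has rank $\dim\Delta$. Proposition~\ref{prop:ax} gives $\td(L/C)\geq s+\td(L/C)-s'$, that is, $s'=s$.\qed
\end{proof}

Let $\tu z\in\cF^N$ and $K=C(\tu z)$. Let $V(\tu z)\subseteq\R^N$ be the zero set of the prime ideal of polynomials over $C$ that vanish at $\tu z$. Evaluation is injective, so $\tu z(\tu a)$ is a generic point of this variety over $C$. Near $\tu z(\tu a)$, therefore, $V(\tu z)$ is an analytic manifold of dimension $\td(K/C)$, and any transcendence basis among the $z_i$ gives local coordinates. A polynomial over $C$ either vanishes on $V(\tu z)$ or is nonzero at $\tu z(\tu a)$. Hence:
\begin{itemize}
\item[$(*)$] A semialgebraic condition over $C$ that holds at $\tu z(\tu a)$ holds at all nearby points of $V(\tu z)$.
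\end{itemize}

A \emph{relation over $K$} is an expression $F=b+\sum_ic_i\ln u_i$, with $b,c_i\in K$ and $u_i\in K_{>0}$, whose value in $\cF$ is $0$. Its \emph{symbol} is $[F]=\sum_ic_i\otimes\ln u_i\in\Lambda$. We call $F$ \emph{balanced} if $\rho[F]=0$. Elements of $K$ are rational functions on $V(\tu z)$, so $F$ also defines an analytic function on $V(\tu z)$ near $\tu z(\tu a)$. This function vanishes at $\tu z(\tu a)$, but need not vanish identically.

Suppose that $p$ and $q$ are probability vectors among the coordinates of $\tu z$, and that $\eH(p)=\eH(q)$. After deleting the entries that are zero, we obtain the relation $\sum_iq_i\ln q_i-\sum_ip_i\ln p_i$. By $(*)$ it expresses the entropy equation on $V(\tu z)$ near $\tu z(\tu a)$. It is balanced, because
\[
\sum_idq_i-\sum_idp_i=d1-d1=0.
\]

\begin{lemma}[Nonsingularity]\label{lem:smooth}
Let $F_1,\dots,F_k$ be relations over $K=C(\tu z)$ whose symbols have rank $r$. Near $\tu z(\tu a)$, their common zeros in $V(\tu z)$ form a manifold $M$ of dimension $\td(K/C)-r$. If $F_0$ is a relation over $K$ whose symbol is outside the span of $[F_1],\dots,[F_k]$, then $F_0$ takes both signs on $M$ arbitrarily close to $\tu z(\tu a)$.
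\end{lemma}
\begin{proof}
We first show that a relation $F$ with $[F]=0$ vanishes on $V(\tu z)$ near $\tu z(\tu a)$. Among the arguments $u_i$ of $F$ choose a maximal family $(v_j)$ whose logarithms are $\Q$-linearly independent modulo $C$. Each $u_i$ is a constant from $C$ times a product of rational powers of the $v_j$. By $(*)$ these identities hold on $V(\tu z)$ near $\tu z(\tu a)$. There we can write $F=b'+\sum_jc_j'\ln v_j$ with $b',c_j'\in K$. From $[F]=0$ we get $c_j'=0$ for all $j$, and then $b'=0$ because $F$ is a relation.

Symbols of relations over $K$ have coefficients in $K$, so their rank is the same over $K$ and over $\cF$. By the previous paragraph we may discard every $F_l$ whose symbol is a combination of the others. Both claims now follow from the implicit function theorem, once we show that relations with independent symbols have independent gradients on $V(\tu z)$ at $\tu z(\tu a)$.

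Apply $d$ to the identity $b+\sum_ic_i\ln u_i=0$ in $\cF$. This gives
\begin{equation}\label{eq:grad}
\omega[F]=db+\sum_i\ln u_i\,dc_i+\sum_ic_i\frac{du_i}{u_i}\ \in\ \cF\otimes_K\Omega_{K/C}.
\end{equation}
Expand the right-hand side in the differentials of a transcendence basis among the $z_i$. The coefficients, evaluated at $\tu a$, are precisely the partial derivatives at $\tu z(\tu a)$ of the function $F$ on $V(\tu z)$. For independent symbols, the forms \eqref{eq:grad} are independent by Lemma~\ref{lem:inj}. So their coefficient matrix has a nonzero maximal minor in $\cF$, and this minor does not vanish at $\tu a$.\qed
\end{proof}

\begin{lemma}[Small witnesses]\label{lem:witness}
Let $\tu f$ be a $k$-entropic tuple. There are a finitely generated extension $K$ of $C$ with $C(\tu x,\tu f)\subseteq K\subseteq\cE$, and $r\leq k$ balanced relations over $K$ with independent symbols, such that $\td(K/C)=n+r$.
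\end{lemma}
\begin{proof}
Let $Z$ be as in \eqref{eq:Z} and over $C$, such that its projection contains $(\tu a,\tu f(\tu a))$ and lies in the graph of $\tu f$. By definable choice there is a tuple $\tu z$ from $\cF$ that begins with $\tu x$ and satisfies $\tu z(\tu a)\in Z$. Every such tuple begins with $(\tu x,\tu f)$. Choose one for which $K=C(\tu z)$ has the least transcendence degree.

The entropy equations of $Z$ give $k$ balanced relations over $K$. Let $r$ be the rank of their symbols. By $(*)$ and Lemma~\ref{lem:smooth}, the set $Z\cap V(\tu z)$ is, near $\tu z(\tu a)$, a manifold $M$ of dimension $\td(K/C)-r$. The germ $\tu z$ is a $C^1$ section of the projection $M\to\R^n$. So this projection is a submersion at $\tu z(\tu a)$, and $\dim M\geq n$.

Suppose that $\dim M>n$. Then the fibre of $M$ over $\tu a$ has positive dimension. On it some coordinate, say the $j$-th, takes a rational value $c\neq z_j(\tu a)$. Definable choice, applied to the points of $Z\cap V(\tu z)$ with $j$-th coordinate $c$, gives a tuple $\tu z'$ beginning with $\tu x$ such that $\tu z'(\tu a)\in Z\cap V(\tu z)$ and $z'_j=c$. The prime ideal of $\tu z'$ strictly contains that of $\tu z$. Hence $\td(C(\tu z')/C)<\td(K/C)$, contrary to the choice of $\tu z$.

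Thus $\td(K/C)=n+r$, and near $\tu z(\tu a)$ the manifold $M$ is the image of the section $\tu z$. The intersection of $Z\cap V(\tu z)$ with a small rational box is entropic over $C$, and its projections show that every $z_i$ lies in $\cE$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:trans}]
There is a finite tuple $\tu f$ from $\cE$, containing $\tu u$, such that $(\ln\tu u,\tu w,e^{\tu w})$ has the same transcendence degree over $C(\tu f)$ as over $\cE$. Apply Lemma~\ref{lem:witness} to $\tu f$, obtaining $K$ and $F_1,\dots,F_r$. It suffices to prove the bound over $K$.

Extend $u_1,\dots,u_m$ to $v_1,\dots,v_s\in K_{>0}$ with logarithms that are $\Q$-linearly independent modulo $C$. Do this so that their span modulo $C$ contains all logarithms occurring in the $F_l$, and also $\ln(x_i+c)$ for all $i\leq n$ and some large integer $c$. Then
\[
F_l=B_l+\sum_{j\leq s}A_{lj}\ln v_j,
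\]
where $B_l\in K$ and $A$ is a matrix over $K$ of rank $r$.

The tuple $(\ln\tu v,\tu w)$ is $\Q$-linearly independent modulo $C$, and its Jacobian has rank $n$. Proposition~\ref{prop:ax} and $\td(K/C)=n+r$ give
\begin{equation}\label{eq:lower}
\td\bigl(K(\ln\tu v,\tu w,e^{\tu w})/K\bigr)\geq(s+m'+n)-(n+r)=s+m'-r.
\end{equation}

The last $s-m$ columns of $A$ already have rank $r$. Otherwise some combination of the $F_l$ would have a nonzero symbol $\sum_{j\leq m}c_j\otimes\ln u_j$. It would be balanced, so $\sum_{j\leq m}c_j\,du_j/u_j=0$, contrary to the algebraic independence of $\tu u$. The equations $F_l=0$ therefore express $r$ of the elements $\ln v_{m+1},\dots,\ln v_s$ through the remaining logarithms. Hence the left-hand side of \eqref{eq:lower} is at most
\[
\td\bigl(K(\ln\tu u,\tu w,e^{\tu w})/K\bigr)+(s-m-r).
\]
Comparing the two bounds proves the theorem.\qed
\end{proof}

The next lemma gives the matching upper bound. It is the elementary half of Cathelineau's link between entropy and differentials \cite{Cath88,EG02}.

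\begin{lemma}\label{lem:cath}
Let $C\subseteq K\subseteq\cF$ be a field, and let $P\subseteq\cF$ be a $K$-subspace containing $1$ and $h(K)$. There is a $K$-linear map $\Omega_{K/C}\to\cF/P$ that sends $du/u$ to $\ln u+P$ for every $u\in K_{>0}$.
\end{lemma}
\begin{proof}
Put $D(u)=u\ln|u|+P$ and $D(0)=0$. This map is odd, satisfies the Leibniz rule, and vanishes on $C$. For $u,v>0$,
\[
(u+v)\ln(u+v)-u\ln u-v\ln v=(u+v)\,h\Bigl(\frac u{u+v}\Bigr)\ln2\in P.
\]
Together with oddness this makes $D$ additive. So $D$ is a $C$-derivation, and it factors through $\Omega_{K/C}$.\qed
\end{proof}

\begin{corollary}\label{cor:field}
Let $\cL=\cE(\ln\cE_{>0})$.
\begin{enumerate}[(a)]
\item For $c_i\in\cE$ and $u_i\in\cE_{>0}$, we have $\sum_ic_i\ln u_i\in\cE$ if and only if $\sum_ic_i\,du_i/u_i=0$ in $\Omega_{\cE/C}$.
\item If $u\in\cE_{>0}$ is not constant, then $\ln u\notin\cE$, and $u^\alpha\notin\cE$ for irrational $\alpha\in C$.
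\item If a tuple $\tu w$ from $\cF$ is $\Q$-linearly independent modulo $\ln\cE_{>0}$, then $\td(\cL(\tu w,e^{\tu w})/\cL)\geq|\tu w|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $B$ be a transcendence basis of $\cE$ over $C$ consisting of positive elements, and apply Lemma~\ref{lem:cath} with $K=P=\cE$. By Theorem~\ref{thm:trans}, the resulting map sends the basis $\{du/u\mid u\in B\}$ to independent vectors. So it is injective, which is (a).

The first part of (b) is a special case of (a). If $u^\alpha\in\cE$, then (a) applied to $\alpha\ln u-\ln u^\alpha=0$ makes $u$ and $u^\alpha$ algebraically dependent. As $u$ takes an interval of values, $t^\alpha$ would be an algebraic function of $t$, which it is not.

Lemma~\ref{lem:cath} also shows that $\cL=\cE(\ln B)$. The transcendence degree in (c) is thus attained over $\cE(\ln\tu u)$ for a finite tuple $\tu u$ from $B$, and Theorem~\ref{thm:trans} applies.\qed
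\end{proof}

\section{Definability of information measures}\label{sec:measures}

We now classify the elementary functions that entropy constraints can define.

\begin{theorem}\label{thm:main}
Let $f$ be an elementary function and let $U\subseteq\R^n$ be open. The following are equivalent.
\begin{enumerate}[(i)]
\item The graph of $f$ over some dense open subset of $U$ is $\sigma$-entropic.
\item On some dense open subset of $U$, the function $f$ is locally a Shannon function.
\end{enumerate}
\end{theorem}
\begin{proof}
If (ii) holds, write the dense open set as a union of rational boxes on each of which $f$ is a Shannon function, and apply Lemma~\ref{lem:shannon}.

Assume (i), and take a generic point $\tu a$ of the dense open set. One of the entropic sets contains $(\tu a,f(\tu a))$, so the germ $f$ lies in $\cE$. As generic points are dense, it suffices to show that $f\in\cS$.

Let $B$ be a transcendence basis of $\cS$ over $C$ consisting of positive elements, and put $\cL_0=\cS(\ln B)$. By Lemma~\ref{lem:cath}, $\cL_0$ contains $\ln\cS_{>0}$. We make two observations.
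\begin{itemize}
\item[(A)] \emph{If $u\in\cE$ is algebraic over $\cL_0$, then $u\in\cS$.} By Theorem~\ref{thm:trans}, $\ln B$ is algebraically independent over $\cE$. So $u$ is algebraic over the real closed field $\cS$.
\item[(B)] \emph{If $u\in\cE_{>0}$ and $\ln u$ is algebraic over $\cL_0$, then $u\in\cS$.} Otherwise $B\cup\{u\}$ is algebraically independent over $C$, and Theorem~\ref{thm:trans} makes $\ln u$ transcendental over $\cE(\ln B)$.
\end{itemize}

Since $f$ is elementary, there are $y_1,\dots,y_s\in\cF$ with the following properties. For each $j$, one of $y_j$ and $e^{y_j}$ is algebraic over $C(\tu x,y_i,e^{y_i}:i<j)$, and $f$ is algebraic over $C(\tu x,y_i,e^{y_i}:i\leq s)$. Go through $y_1,\dots,y_s$ in order, and select each element that is $\Q$-linearly independent of the earlier ones modulo $\ln\cE_{>0}$. Let $\tu w_j$ list the elements selected among the first $j$, and put $\cL_j=\cL_0(\tu w_j,e^{\tu w_j})$. We prove by induction on $j$ that
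\begin{equation}\label{eq:ind}
y_i,e^{y_i}\ (i\leq j)\text{ are algebraic over }\cL_j,\qquad\td(\cL_j/\cL_0)\leq|\tu w_j|.
\end{equation}
Whenever \eqref{eq:ind} holds, it has the following consequence.
\begin{itemize}
\item[(C)] \emph{If $g\in\cL$ is algebraic over $\cL_j$, then it is algebraic over $\cL_0$.} Indeed, by Corollary~\ref{cor:field}(c),
\[
|\tu w_j|\geq\td(\cL_j(g)/\cL_0)\geq\td(\cL_0(g)/\cL_0)+|\tu w_j|.
\]
\end{itemize}

The case $j=0$ of \eqref{eq:ind} is trivial. Assume it for $j$, so that one of $y_{j+1}$ and $e^{y_{j+1}}$ is algebraic over $\cL_j$. If $y_{j+1}$ is selected, the transcendence degree grows by at most one, as required. If it is not selected, then $y_{j+1}=\ln u+\tu c\cdot\tu w_j$ with $u\in\cE_{>0}$ and a rational vector $\tu c$. One of $\ln u$ and $u$ is then algebraic over $\cL_j$, and by (C) it is algebraic over $\cL_0$. By (A) or (B), $u\in\cS$. So both $u$ and $\ln u$ lie in $\cL_0$, and \eqref{eq:ind} holds for $j+1$.

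Finally, $f\in\cE$ is algebraic over $\cL_s$. By (C) and (A), $f\in\cS$.\qed
\end{proof}

Many quantities in information theory are given as optima. We say that $f$ has a \emph{min-formula} on $U$ if there is a $\sigma$-entropic set $S$ such that $f(\tu x)=\min\{y\mid(\tu x,y)\in S\}$ for all $\tu x\in U$. The minimum is required to be attained. \emph{Max-formulas} are defined in the same way.

\begin{theorem}\label{thm:var}
Let $f=b+\sum_ic_i\log u_i$, where $b,c_i,u_i$ are semialgebraic and $C^1$ on an open set $U\subseteq\R^n$, and $u_i>0$ on $U$. The following are equivalent.
\begin{enumerate}[(i)]
\item $f$ has a min-formula or a max-formula on some dense open subset of $U$.
\item The differential form $\sum_ic_i\,du_i/u_i$ vanishes on $U$.
\item On some dense open subset of $U$, the function $f$ is locally an affine Shannon function.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), say with a min-formula, and let $\tu a$ be a generic point of the dense open set. Then $(\tu a,f(\tu a))$ belongs to an entropic set $S$ that lies on or above the graph of $f$ near $\tu a$. Let $Z$ be a set \eqref{eq:Z} with projection $S$. By definable choice, extend the germs $(\tu x,f)$ to a tuple whose value at $\tu a$ lies in $Z$. Append the germs $b,c_i,u_i$, and call the result $\tu z$.

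Let $F_1,\dots,F_k$ be the relations given by the entropy equations, and let $F_0=y-b-\sum_ic_i\log u_i$, where $y$ is the coordinate occupied by $f$. By $(*)$, on the manifold $M$ of Lemma~\ref{lem:smooth} we have $(\tu x,y)\in S$, and the appended coordinates equal $b(\tu x),c_i(\tu x),u_i(\tu x)$. So $F_0\geq0$ on $M$. By the lemma, $[F_0]$ is in the span of the $[F_l]$, and hence $F_0$ is balanced. Applying $\partial_1,\dots,\partial_n$ to $\rho[F_0]=0$ shows that the form in (ii) vanishes at $\tu a$. Density and continuity give (ii).

Assume (ii), and let $\tu a\in U$ be generic. The space $\Omega_{\cN/C}$ has the basis $dx_1,\dots,dx_n$, which is dual to $\partial_1,\dots,\partial_n$. So the form in (ii) also vanishes as a K\"ahler differential. Lemma~\ref{lem:cath}, with $K=\cN$ and with $P$ the $\cN$-span of $1$ and $h(\cN)$, gives $f\in P$. This proves (iii). Finally, (iii) implies (i) by Lemma~\ref{lem:shannon}.\qed
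\end{proof}

For $0<s,t<1$, consider the binary relative entropy, the binary R\'enyi entropy, and the capacity of the Z-channel with error probability $t$:
\begin{gather*}
\mathrm D(s\|t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t},\\
\eH_\alpha(t)=\frac{\log(t^\alpha+(1-t)^\alpha)}{1-\alpha},\qquad
\mathrm{Cap}(t)=\log\bigl(1+2^{-h(t)/(1-t)}\bigr).
\end{gather*}

\begin{corollary}\label{cor:examples}
The following hold on every nonempty open subset of the respective domain.
\begin{enumerate}[(a)]
\item The functions $\log t$ and $\mathrm D(s\|t)$ have neither a min-formula nor a max-formula.
\item The graphs of $2^t$, of $t^\alpha$ for irrational $\alpha$, and of $\eH_\alpha(t)$ for $\alpha>0$, $\alpha\neq1$, are not $\sigma$-entropic.
\item The function $\mathrm{Cap}(t)$ has a max-formula but no min-formula.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The forms in Theorem~\ref{thm:var} are $dt/t$ and $(t-s)\,dt/(t(1-t))$.

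(b) It suffices to show that the germs at a generic point are not in $\cE$. For $2^t$, for $t^\alpha$, and for $\eH_\alpha$ with rational $\alpha$, this follows from Corollary~\ref{cor:field}(b).

Let $\alpha$ be irrational, and suppose that $R=\ln(t^\alpha+(1-t)^\alpha)\in\cE$. The germs $\alpha\ln t$, $\alpha\ln(1-t)$ and $R$ lie in $\cL$, and their exponentials are linearly dependent. By Corollary~\ref{cor:field}(c) there are integers $m_1,m_2,m_3$, not all zero, and $v\in\cE_{>0}$ such that
\[
\alpha\ln u+m_3R=\ln v,\qquad\text{where }u=t^{m_1}(1-t)^{m_2}.
\]
Corollary~\ref{cor:field}(a) gives $\alpha\,du/u=dv/v$, so $v$ is a constant multiple of $u^\alpha$. By Corollary~\ref{cor:field}(b), $u$ and $v$ are constant. Since $R$ is not constant, $m_1=m_2=m_3=0$, a contradiction.

(c) Capacity is a maximum of mutual informations, so $\{(t,y)\mid y\leq\mathrm{Cap}(t)\}$ is entropic. Intersecting this set with a min-formula would make the graph $\sigma$-entropic. At a generic point, both $w=-h(t)\ln2/(1-t)$ and $w'=\ln(1+e^w)$ would then lie in $\cE$. As $e^{w'}=1+e^w$, Corollary~\ref{cor:field}(c) gives integers $m,m'$, not both zero, with $mw+m'w'\in\ln\cE_{>0}$. By Corollary~\ref{cor:field}(b), $mw+m'w'$ is constant. This is impossible, since $w$ is not constant and $\ln(1+e^w)$ is strictly convex in $w$.\qed
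\end{proof}

Channel capacity does have a classical min-formula in terms of relative entropy \cite{CK11}. Part (c) shows that relative entropy cannot be replaced there by any system of entropy constraints over finite alphabets.

Let $\Gamma_n^*$ be the set of vectors of joint entropies of $n$ random variables with finite alphabets.

\begin{corollary}
For no $n$ is the convex set $\{(x,y)\in[0,1]^2\mid y\leq\log(1+x)\}$ a semialgebraic image of the intersection of $\Gamma_n^*$ with a semialgebraic set.
\end{corollary}
\begin{proof}
Taking the union over all alphabet sizes shows that $\Gamma_n^*$ is $\sigma$-entropic, and hence so is every such image. By Theorem~\ref{thm:var}, $\log(1+x)$ has no max-formula on $(0,1)$.\qed
\end{proof}

We return to team semantics. The \emph{relative entropy atom} $\mathrm D(\tu x\|\tu y)=\mathrm D(\tu u\|\tu v)$ equates the relative entropies of two pairs of marginals.

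\begin{corollary}\label{cor:logic}
Already on the two-element structure, $\EH$ does not define the relative entropy atom and is not closed under the Boolean negation. The structure $(\R,+,\times,<,h)$ is not model complete, even with constants for all reals.
\end{corollary}
\begin{proof}
Let $\tu x,\tu y,\tu u,\tu v$ be independent, with the distributions $(t,0,0,1-t)$, $(t,1-t)^{\otimes2}$, $(1,0)$ and $(w,1-w)$. The atom then says $h(t)=-\log w$. If it were definable, the germ $2^{-h(t)}$ would lie in $\cE$, contrary to Corollary~\ref{cor:field}(b).

Next consider the property $\Pr(y=1)=\log(1+\Pr(x=1))$. It is not entropic, by Corollary~\ref{cor:examples}(a). Its complement is entropic and parameter-free. Indeed, $\log(1+t)=h'(s)$ for $s=1/(2+t)$, and by concavity $c\neq h'(s)$ if and only if $h(s')>h(s)+c(s'-s)$ for some $s'\in(0,1)$. The remaining claims follow from Proposition~\ref{prop:logic} and the description of entropic sets that precedes it.\qed
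\end{proof}

\section{The number of entropy atoms}

A formula has the same number of entropy atoms on every structure. In this section we use this to restrict what a single formula can define.

We apply Section~\ref{sec:trans} to a tuple of variables divided into blocks $\tu x^1,\dots,\tu x^n$. Each block $\tu a^i$ of a generic point is generic. Let $\cF_i\subseteq\cF$ be the field of germs of $C$-definable functions of $\tu x^i$, and let $\cN_i\subseteq\cF_i$ consist of the semialgebraic ones.

The fields $\cF_i$ are linearly disjoint over $C$. Indeed, evaluation at rational points shows that germs which are linearly independent over $C$ are so over $\R$, and products of linearly independent functions in separate variables are linearly independent. In particular:
\begin{itemize}
\item[$(\dagger)$] Any elements $g_i\in\cF_i\setminus\cN_i$, $i\leq n$, are algebraically independent over $C(\tu x)$.
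\end{itemize}

\begin{theorem}\label{thm:hier}
Let $\tu x_1,\tu y_1,\dots,\tu x_k,\tu y_k$ be disjoint pairs of distinct variables. On no structure is $\bigwedge_{i\leq k}\eH(\tu x_i)=\eH(\tu y_i)$ equivalent to a formula of $\EH_{k-1}$. Moreover, no formula of $\EH$ expresses on all structures that $\eH(\tu x_1\mid v=e)=\eH(\tu y_1\mid v=e)$ for every value $e$ of a further variable $v$.
\end{theorem}
\begin{proof}
Let the pairs be independent, with $\tu x_i$ distributed as $(w_i/2,w_i/2,1-w_i,0)$ and $\tu y_i$ as $(t_i,1-t_i)\otimes(w_i,1-w_i)$. By \eqref{eq:gadget}, the conjunction says that $w_i=h(t_i)$ for all $i$. Suppose that this graph is $k'$-entropic. By Lemma~\ref{lem:witness}, the germs $h(t_1),\dots,h(t_k)$ have transcendence degree at most $k'$ over $C(t_1,\dots,t_k)$. The function $h$ is not semialgebraic on any subinterval of $(0,1)$, since its derivative is not. So $(\dagger)$ gives $k'\geq k$.

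For the second claim, take a structure with $k$ elements and let $v$ be uniform. Give $(\tu x_1,\tu y_1)$ the $i$-th pair of distributions above, conditionally on the $i$-th value of $v$. This yields the same graph, and $k$ is arbitrary.\qed
\end{proof}

The second claim contrasts with the case of independence, where marginal atoms define conditional ones \cite{HHKKV19}. Conditional \emph{averages} behave differently: the conditional entropy $\eH(\tu x\mid v)$ needs only one atom. We now determine the functions that share this property. No regularity assumption is needed.

\begin{theorem}\label{thm:sums}
Let $U\subseteq\R^m$ be open, let $g\colon U\to\R$ be any function, and let $n>2k$. Suppose that the graph of
\[
f=g(\tu x^1)+\dots+g(\tu x^n)
\]
over $U^n$ is $k$-entropic. Then $g$ is locally an affine Shannon function on a dense open subset of $U$. Conversely, if $g$ is an affine Shannon function and $U$ is semialgebraic, then this graph is $1$-entropic for every $n$.
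\end{theorem}
\begin{proof}
The converse follows from Lemma~\ref{lem:shannon}. For the main claim, take any open box $U_0\subseteq U$ and a generic point $\tu a\in U_0^n$. We show that $g$ is an affine Shannon function near one of the points $\tu a^i$. Fixing all blocks but one at a rational point shows that the graph of $g$ is entropic over $C$. Let $g_i\in\cF_i$ be the germ of $g(\tu x^i)$.

\emph{Step 1: a tensor attached to $f$.}
Apply Lemma~\ref{lem:witness} to $f$, obtaining $K$ and $F_1,\dots,F_r$. By \eqref{eq:grad} and Lemma~\ref{lem:inj}, the forms $\omega[F_l]$ are independent elements of $\cF\otimes_K\Omega_{K/C}$. They are annihilated by all $\partial_j$, and $\td(K/C(\tu x))=r$. So together with the $dx_j$ they form a basis. Hence there are $\mu_1,\dots,\mu_r\in\cF$ with
\[
df-\sum_j\partial_jf\,dx_j=\omega(T),\qquad T=\sum_l\mu_l[F_l].
\]
The same argument inside $\cF_i$ gives $T_i\in\cF_i\otimes(\cF_i/C)$ with
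\begin{equation}\label{eq:Ti}
dg_i-\sum_j\partial_jg_i\,dx_j=\omega(T_i),\qquad\rho(T_i)=0.
\end{equation}
As $\omega$ is injective, $T=T_1+\dots+T_n$.

Let $K'$ be the real closure of $K(\mu_1,\dots,\mu_r)$ in $\cF$, and let $Y=\ln K'_{>0}/C$. Then $T\in K'\otimes Y$ and $\td(K'/C(\tu x))\leq2k<n$. By $(\dagger)$ there is an index $i$ with $K'\cap\cF_i=\cN_i$. Fix it, and put $Y_i=\ln(\cN_i)_{>0}/C$, so that $Y\cap(\cF_i/C)=Y_i$.

\emph{Step 2: $T_i\in\cN_i\otimes Y_i$.}
The subspaces $\cF_j/C$ of $\cF/C$ are independent. Choose a $\Q$-linear projection $\pi\colon\cF/C\to\cF_i/C$ that annihilates $\cF_j/C$ for $j\neq i$. Applying $\pi$ to the second factor of $T$ yields $T_i$. Thus $T_i$ lies in $K'\otimes(\cF_i/C)$, and therefore in $\cN_i\otimes(\cF_i/C)$.

Write $\cN_i=Q\oplus C$ as a $\Q$-vector space, and accordingly $T_i=T'+T''$ with $T'\in Q\otimes(\cF_i/C)$ and $T''\in C\otimes(\cF_i/C)$. Now reduce the first factor of $T$ modulo $C$ and apply $\pi$ to it. This annihilates $T''$ and all $T_j$ with $j\neq i$, and it is injective on $Q$. Since $T\in\cF\otimes Y$, it follows that $T'\in Q\otimes Y$, and hence $T'\in Q\otimes Y_i$.

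Write $T''=\sum_jc_j\otimes\ln w_j$ with $\Q$-linearly independent $c_j\in C$. The form $\rho(T')$ vanishes in $\Omega_{\cF/\cN_i}$, so \eqref{eq:Ti} gives $\sum_jc_j\,dw_j/w_j=0$ there. By Proposition~\ref{prop:ros}, all $w_j$ lie in $\cN_i$. This completes Step 2.

\emph{Step 3: recovering $g$.}
Write $T_i=\sum_jc_j\otimes\ln u_j$ with $c_j,u_j\in\cN_i$, and put $G=\sum_jc_j\ln u_j$. Since $\rho(T_i)=0$, Lemma~\ref{lem:cath} shows that $G$ is the germ of an affine Shannon function of $\tu x^i$. Also $\omega(T_i)=-dG+\sum_j\ln u_j\,dc_j$. By \eqref{eq:Ti}, $d(g_i+G)$ lies in the span of the differentials of $\tu x^i$. So $g_i+G\in\cN_i$, and $g_i$ is an affine Shannon germ.\qed
\end{proof}

\begin{corollary}
Let $g$ map the distributions on $\{0,1\}^j$ to $[0,1]$. Consider the property that $\tu x$ takes values in $\{0,1\}^j$ and
\[
\Pr(y=1)=\sum_e\Pr(v=e)\,g\bigl(\Pr(\tu x=\cdot\mid v=e)\bigr).
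\]
If one formula of $\EH$ defines it on all structures, then $g$ is locally an affine Shannon function on a dense open subset of the simplex. If $g$ is a parameter-free affine Shannon function, then one formula of $\EH_1$ defines it on all structures.
\end{corollary}
\begin{proof}
For a formula of $\EH_k$, take a structure with more than $2k$ elements and let $v$ be uniform. Proposition~\ref{prop:logic} and Theorem~\ref{thm:sums} give the first claim.

For the second, apply the proof of Lemma~\ref{lem:shannon} to the sum, and use \eqref{eq:gadget} with $J=1$. The two resulting distributions have a number of outcomes linear in the size of the structure, so they can be carried by tuples of a fixed length. The conditions that tie them to the team form a single sentence of $\SO_\R(+,\times)$, and hence a single formula $\psi$ of $\FO(\cpind,\sim)$. Conclude as in Proposition~\ref{prop:logic}.\qed
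\end{proof}

\section{Entropy logic without negation}

By Proposition~\ref{prop:logic}, $\FO(\eH)$ and $\EH$ agree on named structures up to countable unions. Here we show that they differ even on closed properties. The reason is a {\L}ojasiewicz inequality. Inequalities of this kind fail in $\R_{\exp}$, already for sections of the exponential cone \cite{LLP23}.

We use the field $\mathbb T$ of logarithmic-exponential series \cite{DMM97,DMM01}. It is a proper elementary extension of $\R_{\exp}$, and it is a truncation-closed subfield of a field of Hahn series with real coefficients. For a real $c>0$, a monomial $\mathfrak m$ and an infinitesimal $\varepsilon$,
\begin{equation}\label{eq:log}
\ln(c\,\mathfrak m(1+\varepsilon))=\ln c+\ln\mathfrak m+\sum_{j\geq1}(-1)^{j+1}\varepsilon^j/j,
\end{equation}
and all monomials of $\ln\mathfrak m$ are greater than $1$. The proof below discards superpolynomially small terms. A related residue construction is used in \cite{BG26}.

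\begin{theorem}\label{thm:loj}
Let $F\colon[0,1]^N\to\R$ be a real polynomial in the $z_i$ and $z_i\ln z_i$, with nonempty zero set $Z$. There are $j\geq1$ and $c>0$ such that $\dist(\tu z,Z)^j\leq c\,|F(\tu z)|$ on $[0,1]^N$.
\end{theorem}
\begin{proof}
We may assume that $F$ is not identically zero. For small $t>0$ put
\[
\mu(t)=\min\{|F(\tu z)|\mid\dist(\tu z,Z)\geq t\}.
\]
This function is positive, nondecreasing and definable. It suffices to find $j$ with $\mu(t)\geq t^j$ for all small $t$. If there is none, then by o-minimality, for every $j$ we have $\mu(t)<t^j$ for all small $t$.

Fix a positive infinitesimal $\tau\in\mathbb T$, and call $g\in\mathbb T$ \emph{flat} if $|g|<\tau^j$ for all $j$. By elementarity, the unit cube of $\mathbb T$ contains a point $\tu z$ such that $\dist(\tu z,Z)\geq\tau$ and $F(\tu z)$ is flat.

Call a monomial \emph{moderate} if it lies between $\tau^j$ and $\tau^{-j}$ for some $j$. The series in $\mathbb T$ with only moderate monomials form a ring $\mathbb K\supseteq\R$ that has no nonzero flat element. By \eqref{eq:log}, $\mathbb K$ contains the logarithms of its positive elements. Indeed, for moderate $\mathfrak m$ we have $|\ln\mathfrak m|\leq j\ln(1/\tau)$ for some $j$, so the monomials of $\ln\mathfrak m$ lie between $1$ and $1/\tau$.

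Delete the flat terms from each $z_i$. This truncation gives $\tilde{\tu z}\in\mathbb K^N$ such that each $z_i-\tilde z_i$ is flat. Each of $\tilde z_i$ and $1-\tilde z_i$ is either zero or not flat, so $\tilde{\tu z}$ is still in the unit cube. The function $F$ is H\"older continuous with exponent $1/2$, so $F(\tilde{\tu z})$ is flat. It also lies in $\mathbb K$, and hence it is $0$. Thus $\dist(\tu z,Z)$ is flat, a contradiction.\qed
\end{proof}

\begin{corollary}\label{cor:holder}
Let $\phi\in\FO(\eH)$, and let $\lambda,\nu$ be linear maps such that $\lambda(\X)$ determines $\nu(\X)$ for $\X\in\sem\phi$. Then $\nu(\X)$ is a H\"older continuous function of $\lambda(\X)$. Consequently, on the two-element structure some closed property is definable in $\EH_1$ but not in $\FO(\eH)$.
\end{corollary}
\begin{proof}
Introduce a variable in $[0,1]$ for every weight, marginal probability and mixing coefficient in the semantic clauses for $\phi$. Summing the squares of the resulting equations presents $\sem\phi$ as a projection of the zero set of a function $F$ as in Theorem~\ref{thm:loj}. We may assume that this set is nonempty. Apply the theorem to
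\[
F(\tu z)^2+F(\tu z')^2+|\lambda(\tu z)-\lambda(\tu z')|^2.
\]
On the zero set of this function, $\nu(\tu z)=\nu(\tu z')$. So for some $c'$ and $j$, all zeros $\tu z,\tu z'$ of $F$ satisfy $|\nu(\tu z)-\nu(\tu z')|\leq c'|\lambda(\tu z)-\lambda(\tu z')|^{2/j}$.

Let $g(t)=t/h(t)$ for $0<t\leq1/2$, and $g(0)=0$. This function is continuous and has a parameter-free $1$-entropic graph. It is not H\"older continuous, since it is asymptotic to $1/\log(1/t)$ at $0$. The property that $\Pr(x=1)\leq1/2$ and $\Pr(y=1)=g(\Pr(x=1))$ is as required.\qed
\end{proof}

\section{Conclusion}

Entropy and the logarithm are interdefinable in first-order logic over the reals, but existential definitions separate them. Locally on a dense open set, entropy constraints define an elementary function only if it can be written explicitly with entropies. A single formula defines the conditional averages of a function only if that function is, in the same local sense, affine in entropies. In particular, the relative entropy atom properly extends entropy logic.

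Our results concern open formulas and finite alphabets. They do not settle whether $\FO(\eH)$ and $\FO(\cpind)$ differ on sentences, or whether model checking for $\FO(\eH)$ is decidable. It also remains to classify all elementary functions that have a min-formula. The example of channel capacity shows that, up to sign, this class is strictly larger than the class of Shannon functions.

\end{document}
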